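# EXPONENTS OF CONVERGENCE OF COMPUTABLE PREDICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computable measure $\xi$ predicts the bits of a sequence sampled from a computable measure $\mu$. Miyabe showed that, if $\xi$ is sufficiently general, then the expected sum of its KL errors is a Martin-Löf random real. We ask for which $\mu$ and $p$ the same holds for the $p$th powers of the errors, and which sets of exponents arise.

We give a formula for a critical exponent $p_\mu\in[1,2]$. Below it, the sum is infinite. Above it, and at $p=2$, the sum is finite, and it is random exactly when $\mu$ has a noncomputable random sequence or an atom of random mass. We then list all sets of exponents that occur. Every computable $p\in[1,2)$ is the only exponent of some model, while $2$ never is.

We also determine Miyabe's set $R(\mu)$ for every computable $\mu$. It is empty unless $\mu$ has finite support, which corrects a published statement.

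## §1. Introduction.

Suppose that a prediction measure $\xi$ dominates a model measure $\mu$. Solomonoff [14] proved that the expected sum of the squared prediction errors is finite. For computable $\mu$ and $\xi$, this sum is a left-c.e. real, and its randomness tells us how fast the series converges. It is Martin-Löf random exactly when the series converges as slowly as a computable series can, namely, at the rate of Chaitin's $\Omega$.

Miyabe [11, 12] introduced sufficiently general computable predictions and found that their KL error sums are random for every computable model. The sum $L_p$ of the $p$th powers of the errors is more sensitive to the model. He studied it for two classes, associating the exponent $1$ with Dirac measures and the exponent $2$ with separated measures, such as the fair coin.

Does every model have an exponent? Can the exponent be $3/2$? For which models is Solomonoff's sum $L_2$ random? To answer these questions, we study the set $S(\mu)$ of computable $p>0$ such that $L_p$ is finite and random for all sufficiently general predictions.

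Two features of $\mu$ govern this set. The first is analytic. The conditional probabilities of $\mu$ determine a number $p_\mu\in[1,2]$ such that, for sufficiently general predictions, $L_p$ is infinite when $p<p_\mu$ and finite when $p>p_\mu$ (Theorem 3.2).

The second is computability-theoretic (Theorem 4.2). Suppose that $\mu$ has a noncomputable random sequence or an atom of random mass. Then the probability of an error of some fixed size after time $n$ already has the order of the tail of $\Omega$, and so every finite $L_p$ is random. For all other models, $L_2$ is nonrandom for every dominating computable prediction.

These results lead to a complete list of the possible sets $S(\mu)$ (Theorem 5.2). They are certain half-lines, the empty set, and the singletons $\{p\}$ with $1\le p<2$. In particular, every separated measure has $S(\mu)=[2,\infty)$. For a given $\mu$, our criteria decide every exponent except $p_\mu$ itself when $p_\mu<2$. At that point both outcomes occur.

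The set $R(\mu)$ of [12] imposes a condition on all dominating computable predictions. We show that $R(\mu)=\{1\}$ when $\mu$ has finite support and that $R(\mu)=\emptyset$ otherwise (Theorem 6.1). Thus, the assertion $R(\mu)=\{2\}$ for separated measures in [12, Proposition 4.16] is false, although the randomness statement deduced from it is true.

The closest earlier work is [12], whose treatment of Dirac measures builds on Tadaki [15]. We borrow two constructions from [12], as indicated below, but do not rely on its theorems. Upper bounds for Hellinger and KL sums are given in [7, 9], and powers of Solomonoff's errors on selected bits are studied in [2]. Our dichotomy is also related to the work of Porter [13] and Hölzl and Porter [5] on atomic computable measures.

## §2. Preliminaries.

This section collects the notation and the known results that we use.

### 2.1. Notations.

Let $\mathbb N=\{1,2,\dots\}$. We write $\preceq$ for the prefix relation, $\prec$ for the proper prefix relation, and $\bar b=1-b$ for a bit $b$. For $X\in\{0,1\}^{\mathbb N}$, the prefixes of lengths $n-1$ and $n$ are $X_{<n}$ and $X_{\le n}$. The open sets generated by a string $\sigma$ and by a set $P$ of strings are $[\sigma]$ and $[P]$.

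All measures are probability measures. The Dirac measure at $A$ is $\mathbf 1_A$. We put $\mu(\sigma)=\mu([\sigma])$ and $T_\mu=\{\sigma:\mu(\sigma)>0\}$. A sum weighted by $\mu(\sigma)$ ranges over $T_\mu$.

Let $\mu$ be computable. A *$\mu$-ML-test* is a sequence of uniformly c.e. open sets $U_k$ with $\mu(U_k)\le2^{-k}$. A sequence is *$\mu$-ML-random* if it avoids $\bigcap_kU_k$ for every such test. Let $\mathbf m$ be the universal discrete c.e. semi-measure. By the Levin–Schnorr theorem, $X$ is $\mu$-ML-random if and only if $\mathbf m(X_{\le n})=O(\mu(X_{\le n}))$. A sequence is an atom of $\mu$ if and only if it is computable and $\mu$-ML-random [13, Proposition 2.8]. Randomness of a real always refers to the Lebesgue measure. See [4] for background.

### 2.2. Prediction errors.

A measure $\xi$ *dominates* $\mu$ if $\mu\le c\xi$ for some $c\in\mathbb N$. Following [11, 12], a property holds for all *sufficiently general* $\xi$ if there is a computable measure $\nu$ such that it holds for every computable $\xi$ dominating $\nu$. Averaging witnesses shows that such properties are closed under conjunction. In particular, we may always assume that $\xi$ dominates the model $\mu$.

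For $\sigma\in T_\mu$, the absolute, KL, and Hellinger errors are
$$\delta_\sigma(\mu,\xi)=|\mu(1|\sigma)-\xi(1|\sigma)|,\qquad d_\sigma(\mu\|\xi)=\sum_b\mu(b|\sigma)\ln\frac{\mu(b|\sigma)}{\xi(b|\sigma)},$$
$$h_\sigma(\mu,\xi)=\sum_b\Big(\sqrt{\mu(b|\sigma)}-\sqrt{\xi(b|\sigma)}\Big)^2.$$
We omit the measures when they are $\mu$ and $\xi$. The following inequalities are standard [6, Chapter 3]:
$$2\delta_\sigma^2\le d_\sigma,\qquad h_\sigma\le d_\sigma.\tag{1}$$
The error sums, denoted by $L_{p,\infty}$ and $D_\infty$ in [12], are
$$L_p(\mu,\xi)=2\sum_\sigma\mu(\sigma)\delta_\sigma^p,\qquad D(\mu\|\xi)=\sum_\sigma\mu(\sigma)d_\sigma.$$
We write $L_{p,n}$ for the part of $L_p$ with $|\sigma|<n$.

Suppose that $\mu\le c\xi$. By the chain rule, the part of $D$ with $|\sigma|<n$ equals $-E_\mu[\ln g_n]$, where $g_n(X)=\xi(X_{\le n})/\mu(X_{\le n})$. The functions $g_n$ converge almost surely to the density $g$ of the absolutely continuous part of $\xi$ with respect to $\mu$. Their logarithms are uniformly integrable, since $g_n\ge1/c$ and $E_\mu[g_n]\le1$. Hence,
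$$D(\mu\|\xi)=-\int\ln g\,d\mu\le\ln c.\tag{2}$$
Applying this to the measures conditioned on $[\tau]$, we obtain
$$\sum_{\sigma\succeq\tau}\mu(\sigma)d_\sigma\le\mu(\tau)\ln\frac{c\,\xi(\tau)}{\mu(\tau)}\le\sqrt{c\,\mu(\tau)\xi(\tau)}.$$
For an open set $U$, sum this over the minimal $\tau$ with $[\tau]\subseteq U$. The Cauchy–Schwarz inequality gives
$$\sum_{[\sigma]\subseteq U}\mu(\sigma)d_\sigma\le\sqrt{c\,\mu(U)}.\tag{3}$$

If $\mu,\xi,p$ are computable, then so are the terms of $L_p$ and $D$, extended by zero outside $T_\mu$. Indeed, they are computable on the c.e. set $T_\mu$ and are bounded by $2\mu(\sigma)$ and $\sqrt{c\mu(\sigma)}$, respectively.

**Theorem 2.1** (Hutter and Muchnik [7, Lemma 4]). *If $\mu\le c\xi$ and $H(X)=\sum_nh_{X_{<n}}$, then $E_\mu[e^{H/2}]\le\sqrt c$.*

### 2.3. Left-c.e. reals.

For left-c.e. reals, *Solovay reducibility* $\alpha\le_S\beta$ means that $c\beta-\alpha$ is left-c.e. for some $c\in\mathbb N$. The ML-random left-c.e. reals form the greatest Solovay degree ([8], see also [4, Chapter 9]).

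Fix a computable sequence $(z_n)$ of positive rationals whose sum $\Omega<1/2$ is ML-random. Let $\Omega_n=z_1+\dots+z_n$.

**Theorem 2.2** (Barmpalias and Lewis-Pye [1], see also Miller [10]). *Let $(\alpha_n)$ be a nondecreasing computable sequence with a finite limit $\alpha$. Then,*
$$\partial\alpha=\lim_n\frac{\alpha-\alpha_n}{\Omega-\Omega_n}$$
*exists, is finite, and depends only on $\alpha$. It is positive if and only if $\alpha$ is ML-random.*

We allow the $\alpha_n$ to be uniformly computable reals, since a change of size $o(z_{n+1})$ makes them rational and increasing.

**Lemma 2.3.**

(i) *The operator $\partial$ is nonnegative and additive on left-c.e. reals.*

(ii) *Let $(a_n),(b_n)$ be computable, nonnegative, and summable. If $a_n\le Cb_n$ for all but finitely many $n$, then $\partial\sum a_n\le C\,\partial\sum b_n$.*

(iii) *If the reals $\alpha_k\ge0$ are uniformly left-c.e. and $\alpha_k=O(2^{-k/2})$, then $\partial\alpha_k\to0$.*

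*Proof.* The first two claims follow from the definition. For (iii), let $\beta=\sum_kk\alpha_k$. Both $\beta$ and $\beta-k\alpha_k$ are left-c.e., so $k\,\partial\alpha_k\le\partial\beta$. ⊣

**Theorem 2.4** (Bienvenu, Downey, Nies, and Merkle [3]). *If $(y_n)$ is computable and nonnegative, and its sum is finite and not ML-random, then $y_n/\mathbf m(n)\to0$.*

This is usually stated for integer powers of $2$. Our form follows by replacing $y_n$ with such a power between $y_n+2^{-n}$ and $4(y_n+2^{-n})$, and using Lemma 2.3.

## §3. Critical exponent.

In this section, we locate the exponent at which the error sum becomes finite.

### 3.1. Definition of the critical exponent.

For $\sigma\in T_\mu$, let $q_\sigma=\min\{\mu(0|\sigma),\mu(1|\sigma)\}$. For $1\le p<2$, put
$$r(p)=\frac p{2-p},\qquad Q_p(X)=\sum_{n=1}^\infty (q_{X_{<n}})^{r(p)}.$$
The function $Q_p$ is defined $\mu$-almost everywhere and is nonincreasing in $p$.

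**Definition 3.1.** The *critical exponent* $p_\mu$ is the infimum of those $p\in[1,2)$ for which
$$E_\mu\big[Q_p^{\,1-p/2}\big]<\infty.$$
If there is no such $p$, then $p_\mu=2$.

**Theorem 3.2.** *Let $\mu$ be a computable measure and let $p>0$ be computable.*

(i) *If $p>p_\mu$ or $p=2$, then $L_p(\mu,\xi)<\infty$ for every $\xi$ dominating $\mu$.*

(ii) *If $p<p_\mu$, then $L_p(\mu,\xi)=\infty$ for all sufficiently general $\xi$.*

The proof does not use the computability of $\xi$. Thus, the same threshold applies to Solomonoff's normalized predictor, which dominates every computable measure.

### 3.2. Convergence and divergence.

We begin with the upper bound.

**Lemma 3.3.** *Let $1\le p<2$, and suppose that $E_\mu[Q_p^t]<\infty$ for some $t>1-p/2$. Then, $L_p(\mu,\xi)<\infty$ for every $\xi$ dominating $\mu$.*

*Proof.* Choose $b$ with $\mu(b|\sigma)=q_\sigma$, and let $u=|\sqrt{\xi(b|\sigma)}-\sqrt{q_\sigma}|$. Then, $u^2\le\min\{1,h_\sigma\}$ and $\delta_\sigma\le u^2+2u\sqrt{q_\sigma}$. Therefore,
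$$\delta_\sigma^p\le2h_\sigma+8(h_\sigma q_\sigma)^{p/2}.$$
Summing along $X$ and using Hölder's inequality, we get
$$\sum_n\delta_{X_{<n}}^p\le2H(X)+8H(X)^{p/2}Q_p(X)^{1-p/2}.$$
All moments of $H$ are finite by Theorem 2.1. A second application of Hölder's inequality shows that the right-hand side is integrable. ⊣

For the lower bound, we have to control every prediction that dominates some computable measure. The next lemma reduces this to a finite problem with no computability requirement.

**Lemma 3.4.** *Let $\mu$ and $p>0$ be computable. Suppose that for every integer $K\ge2$ there are $n$ and a measure $\kappa$ on $\{0,1\}^n$ such that $L_{p,n}(\mu,\xi)>K$ for every strictly positive measure $\xi$ on $\{0,1\}^n$ with $\kappa\le K\xi$. Then, $L_p(\mu,\xi)=\infty$ for all sufficiently general $\xi$.*

*Proof.* Given $k$, apply the hypothesis with $K=2\cdot4^k$, and take a strictly positive rational measure $\kappa_k\ge\kappa/2$. Then,
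$$\min\{L_{p,n}(\mu,\xi):\kappa_k\le4^k\xi\}>4^k.$$
This is the minimum of a computable function on a compact rational polytope, so it is computable from $n,k,\kappa_k$. Hence, a pair $(n,\kappa_k)$ satisfying the inequality can be found by a search.

Extend each $\kappa_k$ to the Cantor space by fair coin tosses, and let $\nu=\sum_k2^{-k}\kappa_k$. If $\nu\le c\xi$, then $\kappa_k\le4^k\xi$ whenever $2^k\ge c$. Thus, $L_p(\mu,\xi)=\infty$. ⊣

**Lemma 3.5.** *Let $\mu$ and $p\in[1,2)$ be computable. If*
$$\sup_{y>0}\ y^{1-p/2}\mu\{Q_p>y\}=\infty,$$
*then $L_p(\mu,\xi)=\infty$ for all sufficiently general $\xi$.*

We condition $\mu$ on $Q_p$ being large and then perturb many conditional probabilities slightly. A prediction that dominates the perturbed measure must follow most of the perturbations. A change of measure, as in two-point lower bounds in statistics, transfers the resulting errors back to $\mu$.

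*Proof.* We verify the hypothesis of Lemma 3.4. Fix $K\ge2$, and let $r=r(p)$ and $B=96\ln K$. Take $y\ge4B$ with $\mu\{Q_p>y\}>0$, and put $\beta=\sqrt{B/y}\le1/2$. Choose $n$ so that
$$A=\Big\{\tau\in T_\mu:\ |\tau|=n,\ \sum_{\sigma\prec\tau}q_\sigma^r>y\Big\}$$
satisfies $\mu([A])\ge\frac12\mu\{Q_p>y\}$. Let $\rho$ be the measure on $\{0,1\}^n$ obtained by conditioning $\mu$ on $A$.

Call a proper prefix $\sigma$ of a member of $A$ *active* if $q_\sigma>0$ and $\sum_{\sigma'\prec\sigma}q_{\sigma'}^r\le y$. Along each $\tau\in A$, the sum of $q_\sigma^r$ over the active prefixes lies in $(y,2y]$. For active $\sigma$, choose $b=b_\sigma$ with $\mu(b|\sigma)=q_\sigma$, and put $\varepsilon_\sigma=\beta q_\sigma^{1/(2-p)}$. Then,
$$\varepsilon_\sigma\le q_\sigma/2,\qquad\varepsilon_\sigma^2/q_\sigma=\beta^2q_\sigma^r,\qquad\varepsilon_\sigma^p=\beta^pq_\sigma^r.$$

Define $\kappa$ as follows. If $\sigma$ is active and $|\rho(b|\sigma)-q_\sigma|<\varepsilon_\sigma$, let $\kappa(b|\sigma)=q_\sigma+\varepsilon_\sigma$. Otherwise, use the conditional probabilities of $\rho$. Thus, $|\kappa(b|\sigma)-q_\sigma|\ge\varepsilon_\sigma$ at every active string.

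At a modified string, both $\rho(b|\sigma)$ and $\kappa(b|\sigma)$ lie in $[q_\sigma/2,3/4]$. Hence, $\kappa$ has the same support as $\rho$, and at such a string
$$\sum_a\frac{\kappa(a|\sigma)^2}{\rho(a|\sigma)}=1+\frac{(\kappa(b|\sigma)-\rho(b|\sigma))^2}{\rho(b|\sigma)\rho(\bar b|\sigma)}\le1+32\beta^2q_\sigma^r.$$
At the other strings, this sum is $1$. The product of these sums along any $\tau\in A$ is at most $e^{64B}$. Dividing $\kappa(\tau)^2/\rho(\tau)$ by that product gives a probability measure on $A$, so
$$\sum_{\tau\in A}\frac{\kappa(\tau)^2}{\rho(\tau)}\le e^{64B}.\tag{4}$$

Now let $\kappa\le K\xi$. Call an active string *accurate* if $\delta_\sigma(\mu,\xi)<\varepsilon_\sigma/2$. At such a string, an interval of length $\varepsilon_\sigma/2$ contained in $[0,3q_\sigma/2]$ lies between $\kappa(b|\sigma)$ and $\xi(b|\sigma)$. By (1),
$$d_\sigma(\kappa\|\xi)\ge\Big(\sqrt{\kappa(b|\sigma)}-\sqrt{\xi(b|\sigma)}\Big)^2\ge\frac{\varepsilon_\sigma^2}{24q_\sigma}=\frac{\beta^2q_\sigma^r}{24}.$$
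The chain rule gives $\sum_{|\sigma|<n}\kappa(\sigma)d_\sigma(\kappa\|\xi)\le\ln K$. Hence, the $\kappa$-expected sum of $q_\sigma^r$ over the accurate prefixes is at most $24\beta^{-2}\ln K=y/4$.

Let $G\subseteq A$ be the set on which this sum is at most $y/2$. Markov's inequality gives $\kappa(G)\ge1/2$. By (4) and the Cauchy–Schwarz inequality, $\rho(G)\ge e^{-64B}/4$. For $\tau\in G$, the active prefixes that are not accurate give
$$\sum_{\sigma\prec\tau}\delta_\sigma(\mu,\xi)^p\ge(\beta/2)^p\,y/2.$$
Consequently,
$$L_{p,n}(\mu,\xi)\ge\mu([A])\rho(G)(\beta/2)^py\ge\frac{e^{-64B}}{32}\,y^{1-p/2}\mu\{Q_p>y\}.$$
Since $B$ depends only on $K$, we can choose $y$ so that this exceeds $K$. ⊣

*Proof of Theorem 3.2.* (i) For $p\ge2$, use (1) and (2). If $p_\mu<p<2$, take $p'<p$ with $E_\mu[Q_{p'}^{1-p'/2}]<\infty$. Since $Q_p\le Q_{p'}$, Lemma 3.3 applies with $t=1-p'/2$.

(ii) First, let $1\le p<p_\mu$. If the supremum in Lemma 3.5 were finite, then $E_\mu[Q_p^t]$ would be finite for all $0<t<1-p/2$. This would give $E_\mu[Q_{p'}^{1-p'/2}]<\infty$ for $p<p'<p_\mu$, which is impossible. So Lemma 3.5 applies.

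Next, let $p<1$. If $\mu\{Q_1=\infty\}>0$, then $L_p\ge L_1=\infty$ for all sufficiently general $\xi$ by Lemma 3.5. Otherwise, by Lévy's conditional Borel–Cantelli lemma, almost every $X$ satisfies $\mu(X_i|X_{<i})=1-q_{X_{<i}}$ for all large $i$. Since $Q_1(X)<\infty$, such an $X$ is an atom.

Fix an atom $A$. The numbers $y_i=\mu(\bar A_i|A_{<i})$ are summable. Given $K$ and $n$, let $\kappa$ assign mass $1/n$ to each string $A_{<i}\bar A_i0^{n-i}$ with $i\le n$. If $\kappa\le K\xi$, then $\xi(\bar A_i|A_{<i})\ge1/(Kn)$. By summability, only $o(n)$ indices satisfy $y_i>1/(2Kn)$. Hence,
$$L_{p,n}(\mu,\xi)\ge\mu(\{A\})(n-o(n))(2Kn)^{-p}.$$
This tends to infinity with $n$, and Lemma 3.4 applies. ⊣

## §4. Martin-Löf randomness of the error sums.

We now determine the models for which the squared error sum is random.

### 4.1. Almost finite measures.

**Definition 4.1.** A computable measure $\mu$ is *almost finite* if there is a $\mu$-ML-test $(U_k)$ such that the complement of each $U_k$ is a finite set of atoms of $\mu$.

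This should be compared with the diminutive measures of [5], for which the complements of the levels of a universal test have no computably perfect subclass.

For $\varepsilon>0$, let $V_n^\varepsilon$ be the event that an error larger than $\varepsilon$ occurs after time $n$:
$$V_n^\varepsilon=\{X:\ \delta_\sigma>\varepsilon\text{ for some }\sigma\in T_\mu\text{ with }\sigma\prec X,\ |\sigma|\ge n\}.$$

**Theorem 4.2.** *For a computable measure $\mu$, the following are equivalent.*

(i) *$\mu$ is not almost finite.*

(ii) *Some $\mu$-ML-random sequence is noncomputable, or some atom of $\mu$ has ML-random mass.*

(iii) *$\mu(U)$ is ML-random for some c.e. open set $U$.*

(iv) *For all sufficiently general $\xi$, there is $\varepsilon>0$ such that $\mu(V_n^\varepsilon)\ge\varepsilon(\Omega-\Omega_n)$ for all large $n$.*

(v) *$L_2(\mu,\xi)$ is ML-random for all sufficiently general $\xi$.*

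(vi) *$L_2(\mu,\xi)$ is ML-random for some computable $\xi$ dominating $\mu$.*

Whenever $L_p$ is finite, we have
$$L_p-L_{p,n}\ge2\varepsilon^p\mu(V_n^\varepsilon).\tag{5}$$
Thus, (iv) makes every finite $L_p$ with computable $p$ random. Taking $p=2$ also shows that the order in (iv) is exact.

Every computable measure that is not purely atomic satisfies the conditions. So does Porter's purely atomic measure with one noncomputable random sequence [13, Theorem 3.2]. The conditions are not determined by the null sets. For example, consider
$$\sum_ny_n\mathbf 1_{0^{n-1}10^{\mathbb N}}+\Big(1-\sum_ny_n\Big)\mathbf 1_{0^{\mathbb N}}.$$
This measure satisfies them for $y_n=z_n$, but not for $y_n=2^{-n-1}$.

We prove the theorem through four lemmas.

**Lemma 4.3.** *If no c.e. open set has ML-random $\mu$-measure, then $\mu$ is almost finite.*

*Proof.* Let $(\sigma_s)$ be a computable list in which each string occurs infinitely often. We enumerate $U_k$, starting with $U_{k,0}=\emptyset$. At stage $s$, compute a rational upper bound for $\mu(U_{k,s-1})+\mu(\sigma_s)$ with error at most $2^{-s}$. Add $[\sigma_s]$ if this bound is at most $2^{-k}\Omega_s$.

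Then, $\mu(U_k)\le2^{-k}\Omega$. The assumption excludes equality, so $\eta=2^{-k}\Omega-\mu(U_k)$ is positive. Every cylinder of measure less than $\eta$ is eventually added. Hence, every $X\notin U_k$ is an atom of mass at least $\eta$, and there are only finitely many of these. ⊣

**Lemma 4.4.** *If every $\mu$-ML-random sequence is computable and no atom has ML-random mass, then $\mu$ is almost finite.*

*Proof.* Let $U_k$ be the union of the cylinders $[\sigma]$ with $\mathbf m(\sigma)>2^k\mu(\sigma)$. This is a $\mu$-ML-test. Any $A\notin U_k$ is $\mu$-ML-random and thus is a computable atom.

The numbers $y_n=\mu(A_{<n}\bar A_n)$ have the nonrandom sum $1-\mu(\{A\})$. By Theorem 2.4, $y_n/\mathbf m(n)\to0$. Since $\mathbf m(n)=O(\mathbf m(A_{<n}\bar A_n))$, we have $[A_{<n}\bar A_n]\subseteq U_k$ for all large $n$. So every point of the complement of $U_k$ is isolated in it. By compactness, the complement is finite. ⊣

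**Lemma 4.5.** *If $\mu$ is almost finite, then $\partial L_2(\mu,\xi)=0$ for every computable $\xi$ dominating $\mu$.*

*Proof.* Take $(U_k)$ as in Definition 4.1, and let $\alpha_k$ be the part of $L_2$ over the strings with $[\sigma]\subseteq U_k$. These reals are uniformly left-c.e. By (1) and (3), $\alpha_k=O(2^{-k/2})$. Thus, $\partial\alpha_k\to0$ by Lemma 2.3(iii).

For fixed $k$, the other strings are the prefixes of finitely many atoms, and they form a computable set $T$. Each such atom $A$ is also an atom of $\xi$. Therefore,
$$\sum_n\delta_{A_{<n}}\le\sum_n\big(\mu(\bar A_n|A_{<n})+\xi(\bar A_n|A_{<n})\big)<\infty.$$
So $\sum_{\sigma\in T}\delta_\sigma$ is finite. For each $\eta>0$, we have $2\mu(\sigma)\delta_\sigma^2\le\eta\delta_\sigma$ for all but finitely many $\sigma\in T$. Lemma 2.3(ii) gives $\partial(L_2-\alpha_k)=0$. Hence, $\partial L_2=\partial\alpha_k$ for every $k$, and the claim follows. ⊣

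### 4.2. Forcing large errors.

For $\tau\in T_\mu$, we can compute, uniformly in $\tau$, a sequence $Z^\tau\succ\tau$ such that
$$\mu\big(Z^\tau_{\le|\tau|+i}\big)\le(2/3)^i\mu(\tau)\qquad(i\ge0).\tag{6}$$
Indeed, one child of the current string satisfies the next bound strictly, and a search finds such a child. The idea of collapsing a measure onto null paths is from [12, Lemmas 4.3 and 4.4]. Here, we collapse it when the sample enters a given open set.

**Lemma 4.6.** *In Theorem 4.2, (iii) implies (iv).*

*Proof.* Write $U=[P]$ with $P$ computable and prefix-free. Let $\nu$ agree with $\mu$ outside $U$ and move the mass of each $[\tau]$, for $\tau\in P\cap T_\mu$, to the point $Z^\tau$.

This measure is computable. If $\sigma$ has no proper prefix in $P$, then $\nu(\sigma)=\mu(\sigma)$. If it has such a prefix $\tau$, then $\nu(\sigma)$ is $\mu(\tau)$ or $0$. To approximate it, we either find that $\mu(\tau)$ is small, or find that it is positive and compute $Z^\tau$.

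Let $\xi$ be computable with $\mu,\nu\le c\xi$. Put $a=\partial\mu(U)>0$, and choose $C\in\mathbb N$ with $\partial\xi(U)<aC/2$. Let
$$P_n=\{\tau\in P\cap T_\mu:\ |\tau|\ge n,\ \xi(\tau)\le C\mu(\tau)\}.$$
By Theorem 2.2, for all large $n$,
$$\mu([P_n])\ge\sum_{\tau\in P,\ |\tau|\ge n}\Big(\mu(\tau)-\frac{\xi(\tau)}C\Big)\ge\frac a2(\Omega-\Omega_n).\tag{7}$$

Put $K=cC$ and $\varepsilon_0=1/(4K)$. Choose $m$ with $(3/4)^m/K>(2/3)^m$. Fix $\tau\in P_n$, and let $\tau_i$ be the prefix of $Z^\tau$ of length $|\tau|+i$. Then,
$$\xi(\tau_i)\ge\mu(\tau)/c\ge\xi(\tau)/K.$$
In particular, each ratio $\xi(\tau_{j+1})/\xi(\tau_j)$ is at least $1/K$. If $\delta_{\tau_j}\le\varepsilon_0$, the corresponding ratio for $\mu$ is at least $3/4$ of it. Thus, as long as $\delta_{\tau_j}\le\varepsilon_0$ for all $j<i$, we have
$$\mu(\tau_i)\ge(3/4)^i\mu(\tau)/K.$$
For $i=m$, this contradicts (6). So there is a first $i<m$ with $\delta_{\tau_i}>\varepsilon_0$, and it satisfies $\mu(\tau_i)\ge(2/3)^m\mu(\tau)$.

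The cylinders obtained from different $\tau$ are disjoint. By (7),
$$\mu(V_n^{\varepsilon_0})\ge(2/3)^m\frac a2(\Omega-\Omega_n)$$
for all large $n$. Any sufficiently small $\varepsilon$ now satisfies (iv). ⊣

*Proof of Theorem 4.2.* Lemmas 4.3 and 4.6 give (i)⇒(iii)⇒(iv). Inequality (5) gives (iv)⇒(v), and (v)⇒(vi) is immediate. Lemma 4.5 gives (vi)⇒(i).

Lemma 4.4 gives (i)⇒(ii). For the converse, a noncomputable random sequence lies outside some level of every test and is not an atom, so it witnesses (i). If an atom has random mass, then its complement witnesses (iii). ⊣

The dichotomy also gives a proof of Miyabe's theorem, which we need below.

**Corollary 4.7** (Miyabe [12, Theorem 4.1]). *For every computable $\mu$, the real $D(\mu\|\xi)$ is ML-random for all sufficiently general $\xi$.*

*Proof.* If $\mu$ is not almost finite, use Theorem 4.2 and $\partial D\ge\partial L_2$.

Otherwise, $\mu$ has an atom $A$, and the numbers $y_n=\mu(A_{<n}\bar A_n)$ satisfy $\partial\sum y_n=0$. As in [12, Proposition 4.13], consider the computable measure
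$$\nu=\sum_nz_n\mathbf 1_{A_{<n}\bar A_n0^{\mathbb N}}+(1-\Omega)\mathbf 1_A.$$
If $\mu,\nu\le c\xi$, then $\xi(\bar A_n|A_{<n})\ge z_n/c$. By (1) and $(\sqrt x-\sqrt y)^2\ge x/2-y$,
$$\mu(A_{<n})d_{A_{<n}}+y_n\ge\frac{\mu(\{A\})}{2c}z_n.$$
Hence, $\partial D>0$. ⊣

**Remark 4.8.** We include this proof because the argument in [12] uses an identity $D(\mu\|\xi)=D(\mu\|\nu)+\alpha D(\nu\|\xi)$ with $\alpha>0$, which overlooks the part of $\nu$ singular to $\mu$. For the measure $\nu$ used there and $\xi=(\mu+\nu)/2$, formula (2) gives $D(\mu\|\xi)<D(\mu\|\nu)$.

## §5. The set of exponents.

In this section, intervals of exponents are understood to consist of computable reals.

**Definition 5.1.** For a computable measure $\mu$, let $S(\mu)$ be the set of computable $p>0$ such that $L_p(\mu,\xi)$ is finite and ML-random for all sufficiently general $\xi$.

By Corollary 4.7, it is equivalent to require that $L_p(\mu,\xi)$ be finite and Solovay equivalent to $D(\mu\|\xi)$ for all sufficiently general $\xi$.

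**Theorem 5.2.** *The sets $S(\mu)$, for computable measures $\mu$, are exactly the following:*

(i) *$[p,\infty)$, where $p\in[1,2]$ is computable;*

(ii) *$(p,\infty)$, where $p\in[1,2)$ is right-c.e. relative to the halting problem;*

(iii) *$\{p\}$, where $p\in[1,2)$ is computable;*

(iv) *the empty set.*

*The set $S(\mu)$ has form (iii) or (iv) if and only if $\mu$ is almost finite. In (i)–(iii), we have $p=p_\mu$.*

We first restrict the possibilities and then construct the examples.

**Lemma 5.3.** *If $\mu$ is not almost finite, then $S(\mu)$ contains $2$ and equals $(p_\mu,\infty)$ or $[p_\mu,\infty)$. If $\mu$ is almost finite, then $S(\mu)\subseteq\{p_\mu\}\setminus\{2\}$.*

*Proof.* The first claim follows from Theorem 3.2, Theorem 4.2(iv), and (5).

Let $\mu$ be almost finite, and let $\xi$ be any computable measure dominating it. For $p\ge2$, we have $\partial L_p\le\partial L_2=0$. For $p_\mu<p<2$, choose a rational $p'\in(p_\mu,p)$. For each rational $\eta>0$,
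$$\delta_\sigma^p\le\eta^{p-p'}\delta_\sigma^{p'}+\eta^{p-2}\delta_\sigma^2.$$
Since $L_{p'}$ is finite, $\partial L_p\le\eta^{p-p'}\partial L_{p'}$. Letting $\eta\to0$ gives $\partial L_p=0$. Finally, Theorem 3.2 excludes $p<p_\mu$. ⊣

For example, let $\mu$ be *separated*, that is, let all its conditional probabilities be bounded away from zero. Then, $Q_p=\infty$ everywhere and $\mu$ has no atoms. So $S(\mu)=[2,\infty)$.

### 5.1. Case of product measures.

**Proposition 5.4.** *Each set in Theorem 5.2(i) and (ii) is $S(\mu)$ for a computable product measure $\mu$.*

*Proof.* Let the bits be independent, with $\mu\{X_n=1\}=a_n\in(0,1/2]$. Then, $Q_p$ is the constant $\sum_na_n^{r(p)}$. Provided that $\mu$ is not almost finite, Lemmas 3.3 and 3.5, Theorem 4.2, and (5) give
$$p\in S(\mu)\iff\sum_na_n^{r(p)}<\infty$$
for computable $p\in[1,2)$. The proviso holds whenever $\sum a_n=\infty$, because $\mu$ then has no atoms.

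The choice $a_n=1/2$ gives $[2,\infty)$. For computable $p_0\in(1,2)$, the choice
$$a_n=\tfrac12\big(n\ln^2(n+2)\big)^{-1/r(p_0)}$$
gives $[p_0,\infty)$. For $a_n=z_n$, we have $\mu(0^{n-1}1)\ge z_n/2$, so the complement of $\{0^{\mathbb N}\}$ has random measure. This measure is not almost finite and gives $[1,\infty)$.

Finally, let $p_0$ be as in (ii), and put $r_0=r(p_0)$. The reals that are right-c.e. relative to the halting problem are the upper limits of computable sequences [16]. So $r_0=\limsup_jr_j$ for a computable sequence $r_j\ge1$. If $p_0$ is computable, take $r_j=r_0$.

Compute integers $N_j$ between $2^{jr_j}$ and $3\cdot2^{jr_j}$, and let $(a_n)$ list each $2^{-j}$ exactly $N_j$ times. Then, $\sum_na_n^r$ converges if and only if $\sum_j2^{j(r_j-r)}$ does. The latter converges for $r>r_0$. It diverges for $r<r_0$, for $r=1$, and, if $p_0$ is computable, for $r=r_0$. Hence, $S(\mu)=(p_0,\infty)$. ⊣

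### 5.2. Case of almost finite measures.

**Proposition 5.5.** *Each set in Theorem 5.2(iii) and (iv) is $S(\mu)$ for an almost finite measure $\mu$.*

The model tosses a fair coin in rounds and may stop after each round. Its chance of continuing depends on a random walk driven by the tosses. Conditioning on never stopping biases the tosses slightly, and a sufficiently general prediction must reproduce this bias.

*Proof.* Let $(m_j)$ be a computable sequence of positive integers. Round $j$ consists of $m_j^2$ *data bits* and one *control bit*. For a word $v$ of data bits in this round, let $Y(v)$ be the position of the $\pm1$ walk driven by $v$, started at $0$ and stopped when it reaches $\pm m_j$. Put
$$f(v)=1+\frac{Y(v)}{2m_j}\in\Big[\frac12,\frac32\Big].$$
This is a martingale for the fair coin.

Under $\mu$, the data bits are fair, and the control bit following the data word $v$ is $1$ with probability $f(v)/2$. After a control bit $0$, all later bits are $0$. Each round is survived with probability $1/2$. Thus, the sequences that stop within $k$ rounds form a finite set of atoms of total mass $1-2^{-k}$, which can be listed from $k$. So $\mu$ is almost finite.

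Let $\kappa$ be the computable measure under which the rounds are independent, a data word $v$ has probability $2^{-|v|}f(v)$, and every control bit is $1$. Let $\xi$ be a computable measure dominating $\mu$ and $\kappa$, and let $1\le p<2$.

Let $B_j$ consist of the strings formed by $j-1$ survived rounds followed by a data word $v$ with $|v|<m_j^2$. For $\sigma\in B_j$,
$$\mu(\sigma)=\frac{2^{1-j}\kappa(\sigma)}{f(v)}\le2^{2-j}\kappa(\sigma),\qquad\text{and}\qquad\sum_{\sigma\in B_j}\mu(\sigma)=2^{1-j}m_j^2.\tag{8}$$
Write $\|\cdot\|_{j,p}$ for the $L^p$-norm on $B_j$ with the weights $\mu(\sigma)$ normalized to have sum $1$.

Before the walk stops, $\delta_\sigma(\mu,\kappa)=1/(4m_jf(v))$. Afterwards, it is zero. Let $\theta$ be the expected number of steps that the walk takes in the round, and let $s$ be the probability that it reaches $\pm m_j$. Then, $\theta\ge(1-s)m_j^2$. Also, $\theta$ is the expected square of the final position, so $\theta\ge sm_j^2$. Thus, $\theta\ge m_j^2/2$, and the strings at which the walk has not stopped carry at least half of the weight. It follows that
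$$\frac1{12m_j}\le\|\delta(\mu,\kappa)\|_{j,p}\le\frac1{2m_j}.$$
On the other hand, (8) and $L_2(\kappa,\xi)<\infty$ give
$$\|\delta(\kappa,\xi)\|_{j,p}^2\le\|\delta(\kappa,\xi)\|_{j,2}^2\le\frac2{m_j^2}\sum_{\sigma\in B_j}\kappa(\sigma)\delta_\sigma(\kappa,\xi)^2=o(m_j^{-2}).$$
By the triangle inequality, $\|\delta(\mu,\xi)\|_{j,p}$ lies between $1/(13m_j)$ and $1/m_j$ for all large $j$. For these $j$, the contribution of $B_j$ to $L_p(\mu,\xi)$ is therefore within constant factors of
$$2^{-j}m_j^{2-p}.\tag{9}$$

The remaining strings contribute a finite amount. Those immediately preceding a control bit have total weight $2$. After a control bit $0$, we have $\delta_\sigma^p\le-\ln(1-\delta_\sigma)=d_\sigma$.

Now fix a computable $p\in[1,2)$. Choose $m_j$ between $x_j=(1+2^jz_j)^{1/(2-p)}$ and $3x_j$. Then, (9) lies between $2^{-j}+z_j$ and $3(2^{-j}+z_j)$. Hence, $L_p(\mu,\xi)$ is finite, and it is ML-random by Lemma 2.3. Lemma 5.3 gives $S(\mu)=\{p\}$.

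For $m_j=2^j$, the sum of (9) diverges at $p=1$ and converges for $1<p<2$. So $p_\mu=1$ by Theorem 3.2, and $S(\mu)=\emptyset$ by Lemma 5.3. ⊣

*Proof of Theorem 5.2.* By Lemma 5.3 and Propositions 5.4 and 5.5, it only remains to bound the complexity of $p_\mu$. For rational $p\in[1,2)$, the expectation in Definition 3.1 is the supremum of a computable sequence, uniformly in $p$. Its finiteness is thus a $\Sigma^0_2$ condition, and this condition is preserved when $p$ increases. Hence, $p_\mu$ is right-c.e. relative to the halting problem. If $p_\mu$ is noncomputable, then the two half-lines in Lemma 5.3 coincide and have form (ii). ⊣

## §6. Arbitrary dominating predictions.

Following [12, Definition 4.7], let $R(\mu)$ be the set of computable $p>0$ such that $L_p(\mu,\xi)$ is finite and Solovay equivalent to $D(\mu\|\xi)$ for *every* computable $\xi$ dominating $\mu$. Corollary 4.7 gives $R(\mu)\subseteq S(\mu)$.

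**Theorem 6.1.** *Let $\mu$ be a computable measure. If the support of $\mu$ is finite, then $R(\mu)=\{1\}$. Otherwise, $R(\mu)=\emptyset$.*

The argument for $2\in R(\mu)$ in [12, Lemma 4.17] uses a reverse Pinsker inequality. That inequality needs the conditional probabilities of $\xi$ to be bounded away from zero, which does not follow from domination of a separated measure. The next construction exploits this.

**Proposition 6.2.** *Let $\mu$ be a computable measure with infinite support. There is a computable $\xi$ dominating $\mu$ such that, for every computable $p\ge1$, the sum $L_p(\mu,\xi)$ is finite and $D(\mu\|\xi)\not\le_SL_p(\mu,\xi)$.*

For each $k$, we give $\xi$ a very large density on a small cylinder. If $k$ enters a c.e. set, we collapse this extra mass onto null paths. This changes $D$ much more than $L_p$.

*Proof.* Since the support is infinite, a search finds strings of arbitrarily small positive measure. Put $u_0=1$. Successively choose rationals $w_k>0$ and strings $\tau_k\in T_\mu$ so that, with $u_k=\mu(\tau_k)$ and $G_k=w_k/u_k$,
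$$\sqrt{w_k}\le\frac{u_{k-1}}{16},\qquad G_k\ge e^{k^2}\Big(2+\sum_{1\le i<k}G_i\Big).$$
In particular, $(k+1)u_k\le w_k$ and $\sqrt{w_{k+1}}\le\sqrt{w_k}/16$. Hence,
$$\sum_{i>k}\sqrt{w_i}\le\frac{u_k}{15},\qquad\sum_{i>k}(i+1)u_i\le\sum_{i>k}w_i\le u_k^2.\tag{10}$$
The real $w_0=1-\sum_{k\ge1}w_k$ is computable and at least $1/2$.

Fix a noncomputable c.e. set $J\subseteq\mathbb N$. For $k\in J$, let $t_k$ be $|\tau_k|$ plus the stage at which $k$ enters $J$. For $F\subseteq J$, define measures $\pi_k^F$ as follows. If $k\notin F$, it is $\mu$ conditioned on $[\tau_k]$. If $k\in F$, then
$$\pi_k^F=\sum_{\tau\succeq\tau_k,\ |\tau|=t_k}\frac{\mu(\tau)}{u_k}\mathbf 1_{Z^\tau}.$$
Let
$$\xi_F=w_0\mu+\sum_{k\ge1}w_k\pi_k^F.$$
For $k\in J$, the two versions of $\pi_k^F$ agree on strings of length at most $t_k$. Given $k$ and $n$, we can decide whether $k\in J$ with $t_k<n$. Thus, as in Lemma 4.6, $\xi_J$ is computable, and $\xi_F$ is computable uniformly in finite $F\subseteq J$. We show that $\xi_J$ has the required property. Write $J_k=J\cap\{1,\dots,k-1\}$.

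*Step 1: estimates for $L_p$.* For $\sigma\in T_\mu$, we have $\mu(\sigma)\delta_\sigma(\mu,\xi_F)\le\sum_{i\ge1}e_i(\sigma)$, where
$$e_i(\sigma)=\mu(\sigma)\,\frac{w_i\pi_i^F(\sigma)}{\xi_F(\sigma)}\,\big|\pi_i^F(1|\sigma)-\mu(1|\sigma)\big|,$$
with $e_i(\sigma)=0$ if $\pi_i^F(\sigma)=0$.

This term can be nonzero only if $\sigma\prec\tau_i$, or if $i\in F$ and $\sigma$ lies on one of the paths of $\pi_i^F$ with $|\sigma|\ge t_i$. In both cases, $\pi_i^F(b|\sigma)=1$ for some $b$, and $e_i(\sigma)\le\mu(\sigma\bar b)$. For fixed $i$, these strings $\sigma\bar b$ are minimal strings of $\pi_i^F$-measure zero, so they are pairwise incomparable. Hence, for every string $\tau$,
$$\sum_{\sigma\succeq\tau}e_i(\sigma)\le\mu(\tau).\tag{11}$$
The fraction in $e_i(\sigma)$ is at most $\min\{1,2w_i/\mu(\sigma)\}\le\sqrt{2w_i/\mu(\sigma)}$. So, for $\sigma b\preceq\tau_i$,
$$e_i(\sigma)\le2\sqrt{2w_i}\Big(\sqrt{\mu(\sigma)}-\sqrt{\mu(\sigma b)}\Big).$$
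These bounds telescope. Together with (11) for $\tau=\tau_i$, they give
$$\sum_\sigma e_i(\sigma)\le3\sqrt{w_i}+u_i\le4\sqrt{w_i}.\tag{12}$$
Thus, $L_p(\mu,\xi_F)\le L_1(\mu,\xi_F)<\infty$.

Moreover, $L_p(\mu,\xi_F)$ is computable uniformly in finite $F\subseteq J$, because we can bound its tail effectively. The components with large $i$ are controlled by (12). For each remaining $i\notin F$, the term $e_i(\sigma)$ vanishes when $|\sigma|\ge|\tau_i|$. For $i\in F$ and $n\ge t_i$, (6) and (11) give $\sum_{|\sigma|\ge n}e_i(\sigma)\le(2/3)^{n-t_i}$.

Using (11) for $i\le j$, and (10) and (12) for $i>j$, we obtain
$$\sum_{\sigma\succeq\tau_j}\mu(\sigma)\delta_\sigma(\mu,\xi_F)^p\le(j+1)u_j$$
for every $F\subseteq J$. The conditional probabilities of $\xi_J$ and $\xi_{J_k}$ can differ only at extensions of some $\tau_j$ with $j\in J$ and $j\ge k$. By (10),
$$|L_p(\mu,\xi_J)-L_p(\mu,\xi_{J_k})|\le\begin{cases}2u_k^2,&k\notin J,\\2(k+2)u_k,&k\in J.\end{cases}\tag{13}$$

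*Step 2: estimates for $D$.* The collapsed components are singular to $\mu$. So the absolutely continuous part of $\xi_F$ has density
$$g_F=w_0+\sum_{i\notin F}G_i\chi_{[\tau_i]},$$
where $\chi$ denotes the indicator function. By (2),
$$\Delta_k:=D(\mu\|\xi_J)-D(\mu\|\xi_{J_k})=\int\ln\frac{g_{J_k}}{g_J}\,d\mu,$$
and the integrand is nonnegative.

If $k\notin J$, then $g_J\ge1/2$ gives $\Delta_k\le2\sum_{i>k}w_i\le2u_k^2$. If $k\in J$, then $g_{J_k}\ge G_k$ on $[\tau_k]$, while the mean of $g_J$ over $[\tau_k]$ is at most $2+\sum_{i<k}G_i$ by (10). Jensen's inequality and the choice of $G_k$ give $\Delta_k\ge k^2u_k$.

*Step 3: failure of the reduction.* Suppose that $\gamma=cL_p(\mu,\xi_J)-D(\mu\|\xi_J)$ is left-c.e. for some $c\in\mathbb N$. Put
$$\gamma_k=cL_p(\mu,\xi_{J_k})-D(\mu\|\xi_{J_k}).$$
By Step 1, $\gamma_k$ is right-c.e. uniformly in the finite set $J_k$. By (13) and Step 2, for all large $k$,
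$$k\notin J\ \Longrightarrow\ \gamma-\gamma_k\ge-(2c+2)u_k^2>-u_k,$$
$$k\in J\ \Longrightarrow\ \gamma-\gamma_k\le\big(2c(k+2)-k^2\big)u_k<-u_k.$$
Given $J_k$, the condition $\gamma-\gamma_k+u_k>0$ is c.e. So we can decide whether $k\in J$ by waiting until either this condition is confirmed or $k$ enters $J$. Starting from a sufficiently long initial segment, we compute $J$ by recursion. This is a contradiction. ⊣

*Proof of Theorem 6.1.* We have $R(\mu)\subseteq S(\mu)\subseteq[1,\infty)$. If the support is infinite, then Proposition 6.2 gives $R(\mu)=\emptyset$.

Suppose that the support is finite, and let $\xi$ be a computable measure dominating $\mu$. We argue as in the Dirac case [12, Lemma 4.11]. For all but finitely many $\sigma\in T_\mu$, we have $q_\sigma=0$ and $d_\sigma=-\ln(1-\delta_\sigma)$. The weights $\mu(\sigma)$ are bounded away from zero on $T_\mu$, so $d_\sigma\to0$ by (2). Hence, $\delta_\sigma\le d_\sigma\le2\delta_\sigma$ with finitely many exceptions. It follows that $L_1$ is finite and that both $2D-L_1$ and $L_1-D$ are left-c.e. Thus, $1\in R(\mu)$.

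Finally, $\mu$ is almost finite, so $S(\mu)$ has at most one element. Therefore, $R(\mu)=\{1\}$. ⊣
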